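# Robust estimation of censored insurance losses without spurious roots: a characterization of weighted scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with log-concave errors, the likelihood equation has no spurious root, however the responses are censored. It is not robust. This paper shows that the first property can be kept while the second is repaired, and determines how. For every positive log-concave error density with finite Fisher information, we construct a bounded weighted score whose expectation points towards the true regression and scale parameters under every censoring scheme. It needs no model for the censoring, and its efficiency can be made arbitrarily close to one. Conversely, every estimating function that ignores the censoring mechanism and has no spurious roots is a weighted score. If it is also bounded, the order of its weight is determined. One pass through the data attains the minimax squared error $P/n+\epsilon^2$ with $P$ covariates and a fraction $\epsilon$ of corrupted responses. Once truncation is added, no estimating function avoids spurious roots. For truncated data and generalized linear models, we give a bounded score that is nondegenerate whenever the likelihood is.

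## 1 Introduction

Insurance losses are seldom recorded in full. A loss may be known only to lie below a deductible, above a policy limit, or within a reporting band. These thresholds vary between policies, and a claims file often contains only the interval in which the loss fell. Some records are also wrong. Survival studies with irregular inspections produce data of the same kind.

Maximum likelihood has two properties that suit such data. It uses only the reported interval, so the censoring mechanism can be ignored (Heitjan and Rubin, 1991). For log-concave errors, the log-likelihood is also concave in suitable coordinates (Olsen, 1978; Pratt, 1981; Burridge, 1981), so there is no wrong root to converge to. Its weakness is that a single outlier can ruin the fit.

Many robust alternatives exist. Actuarial work includes winsorized and trimmed moments (Zhao et al., 2018; Poudyal, 2021). Victoria-Feser and Ronchetti (1997) treat grouped data with known classes. Salibian-Barrera and Yohai (2008), Čížek (2012) and Deléamont and Ronchetti (2022) treat one-sided censoring, and Dawid and Musio (2014) describe proper scoring rules for that case. The rank equations of Fygenson and Ritov (1994) and Heller (2007) are monotone, but they compare pairs of right-censored records and estimate only the slopes. Equations built by imputing a robust score are generally not monotone, and locating the right root is a recognized difficulty (Ritov, 1990; Satten et al., 2026).

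Our starting point is the score-based weighted likelihood estimator (SWLE) of Fung (2022). It down-weights extreme losses in a generalized linear model (GLM), and its equation is unbiased under arbitrary censoring and truncation. Unbiasedness makes the true parameter a root. It does not make that root unique, or even nondegenerate. This leaves a basic question: can a robust equation be trusted under every censoring scheme, as the likelihood equation can, and if so, which weights are allowed?

We make three contributions.

Firstly, we answer the question for location-scale regression. Let $F$ and $f$ be the distribution function and density of the error. The answer is a weight of order
$$\frac{F(z)\{1-F(z)\}}{(1+|z|)f(z)}$$
in the standardized residual $z$. Theorem 1 shows that a weight of this order works for log-concave errors. It is a robust counterpart of the Pratt–Burridge theorem, and to our knowledge the first. Theorem 2 shows that no bounded estimating function of another form, and no weight of another order, can work.

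Secondly, we turn Theorem 1 into an estimator that runs in linear time, needs no preliminary fit and attains the minimax rate under contamination (Theorem 3).

Thirdly, we treat truncation. Uniqueness of the root is then impossible, even for the likelihood (Theorem 4). Bounded influence and nondegeneracy remain compatible, in particular for the Gamma, normal and inverse Gaussian GLM (Theorem 5). For the normal SWLE with a centred weight, we find the exact threshold at which nondegeneracy is lost (Corollary 1).

Section 2 describes the model, and Section 3 states what we require of an estimating function. Section 4 contains the main results, Section 5 extends them to truncated data and the GLM, and Section 6 concludes. Regularity conditions and proofs are in the Appendix.

## 2 Loss regression model and censoring

Let the transformed loss satisfy
$$Y=x^T\beta+\sigma Z,$$
where $x=(1,x_2,\dots,x_P)^T$ and both $\beta$ and $\sigma$ are unknown. The error $Z$ is independent of $x$ and has a known distribution $F$, with density $f$ and survival function $\bar F=1-F$. We assume Condition A of the Appendix, whose main requirement is that $f$ be log-concave. With $Y$ the log loss, this covers log-normal, Weibull and log-logistic regression, and generalized Gamma regression with a fixed shape.

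We use the coordinates of Olsen (1978). Put $d=P+1$ and
$$\Psi=(-\beta/\sigma,\,1/\sigma)\in\Omega=\mathbb R^P\times(0,\infty),\qquad \xi=(x,y),\qquad z=\Psi^T\xi .$$

A *censoring scheme* is a closed set $\mathcal U\subseteq\mathbb R$, whose elements we call cut points. The *record* $A$ is $\{Y\}$ if $Y\in\mathcal U$, and otherwise the component of $\mathbb R\setminus\mathcal U$ containing $Y$. Thus $\mathcal U=\mathbb R$ gives complete data, an interval gives censoring below a deductible and above a limit, and a finite set gives banded data. We observe $(x,A)$ and need not observe $\mathcal U$.

A *design* is a distribution of $(x,\mathcal U)$, with $Y$ independent of $\mathcal U$ given $x$. Designs have finite support except in Section 4.4. A design is *identifying* if distinct values of $\Psi$ give distinct laws of $(x,A)$.

## 3 Score-based inference techniques

### 3.1 Estimating functions

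An *estimating function* is a map $S(\Psi;x,A)\in\mathbb R^d$ that has mean zero and finite variance under $\Psi$, for every $x$ and every scheme. We also require $S(\Psi;x,(-\infty,y))$ to be continuous in $(x,y)$.

Comparing the schemes $(-\infty,y]$, $\{y\}$ and $\{y_1,y_2\}$ shows that, for every interval $A$,
$$S(\Psi;x,A)=E_\Psi[S(\Psi;x,\{Y\})\mid x,\ Y\in A].\tag{3.1}$$
So these are the functions obtained by imputation in the manner of Buckley and James (1979).

The likelihood score $S_1$ is one example. The SWLE is another. Given a weight $\tilde W(y,x)$, let $P^*_\Psi$ be the law of $Y$ given $x$, reweighted by $\tilde W$. Without truncation, Equation (6.1) of Fung (2022) reads
$$S(\Psi;x,A)=E_\Psi[\tilde W(Y,x)\mid x]\;\frac{\partial_\Psi P^*_\Psi(A)}{P_\Psi(A)}.\tag{3.2}$$

### 3.2 Two requirements

For a given design, put
$$J=E_\Psi[SS_1^T],\qquad \Lambda=E_\Psi[SS^T],\qquad \mathcal I=E_\Psi[S_1S_1^T].$$
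Under the usual smoothness conditions, $-J$ is the expected derivative of $S$. A consistent root then has influence function $J^{-1}S$ and asymptotic covariance $J^{-1}\Lambda J^{-T}$.

**Definition.** An estimating function is

1. *globally identifying at $\Psi$* if $E_{\Psi_0}S(\Psi;x,A)\neq0$ for every identifying design and every $\Psi_0\neq\Psi$;
2. *regular at $\Psi$* if $J$ is nonsingular for every design with nonsingular $\mathcal I$.

We omit "at $\Psi$" when the property holds throughout $\Omega$. The likelihood score has both properties.

## 4 Weighted scores for censored regression

### 4.1 Construction

For a positive function $W$, define the *weighted score*
$$S_W(\Psi;x,(y_1,y_2))=\frac{W(z_2)f(z_2)\xi_2-W(z_1)f(z_1)\xi_1}{F(z_2)-F(z_1)},\tag{4.1}$$
where $\xi_j=(x,y_j)$ and $z_j=\Psi^T\xi_j$. An infinite endpoint contributes zero to the numerator. For an exact observation we take the limit as the interval shrinks, and set $S_W=0$ on the null set where the limit does not exist. The choice $W\equiv1$ gives the likelihood score.

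We propose
$$W_K(z)=\min\left\{1,\ \frac{K\,F(z)\bar F(z)}{(L+|z|)f(z)}\right\}.\tag{4.2}$$
Here $K>0$ is a tuning constant, and $L$ is any number larger than the constant $L_0(f)$ in (A.1). The minimum follows the pattern of Huber's (1964) weights. The factor $F\bar F$ on its own generates the censored Wilcoxon score of Peto and Peto (1972).

**Example 1.** For log-normal losses, quadrature gives $L_0\approx8.7$. With $L=10$ and $K=30$, residuals with $|z|\le2$ keep full weight, and the weight decays like $K/z^2$.

### 4.2 Identification and efficiency

**Theorem 1.** *Assume Condition A. Let $L>L_0$, $K>0$ and $S=S_{W_K}$.*

*(i) For every $x$, every scheme $\mathcal U$ and all $\Psi,\Psi_0\in\Omega$,*
$$(\Psi_0-\Psi)^T\,E_{\Psi_0}[S(\Psi;x,A)\mid x,\mathcal U]\ \ge\ 0.\tag{4.3}$$
*Equality holds only when $\Psi$ and $\Psi_0$ give the same conditional law of $A$. In particular, $S$ is globally identifying.*

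*(ii) For every record, $S=\alpha_0\,(x,x^T\beta)+\alpha_1\,(0,\sigma)$ with $|\alpha_0|\le2K/L$ and $|\alpha_1|\le1+2K$.*

*(iii) $S$ is regular. For every design with nonsingular $\mathcal I$, $J^{-1}\Lambda J^{-T}\to\mathcal I^{-1}$ as $K\to\infty$.*

For the likelihood, (4.3) follows from concavity. Our proof uses no objective function. It rests on an approximate monotonicity property of log-concave families that survives every form of censoring (Lemma 2).

**Remark 1.** By (ii) and (iii), the influence function is bounded in the record. Since (4.3) holds separately for each $x$, dividing $S$ by $|x|$ preserves global identification. It also preserves regularity, and it makes the influence function bounded in the covariates.

### 4.3 Necessity of the weight

The next theorem applies to an arbitrary estimating function. Neither equivariance nor a weighted form is assumed. Write $\lambda=\log(F/\bar F)$ for the log odds.

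**Theorem 2.** *Let $P\ge2$, and let $(x_2,\dots,x_P)$ range over an open convex set. Suppose that $S$ is globally identifying at $\Psi$ or regular at $\Psi$. Then*
$$S(\Psi;x,A)=B\,S_W(\Psi;x,A)$$
*for every interval and almost every exact observation. Here $B$ is an invertible matrix, and $W=W(x,z)$ is a positive continuous scalar. For each $x$, moreover:*

*(i) if $S$ is globally identifying at $\Psi$, then $W\ge c\,F\bar F/\{(1+|z|)f\}$ for some $c>0$;*

*(ii) if $S(\Psi;x,\cdot)$ is bounded, then $W\le c'F\bar F/\{(1+|z|)f\}$ for some $c'<\infty$;*

*(iii) if $S$ is regular at $\Psi$, then for all $z_1,z_2$,*
$$|\log W(x,z_2)-\log W(x,z_1)|\le|\lambda(z_2)-\lambda(z_1)|+\log4 .$$

Thus every bounded, globally identifying estimating function has the form (4.1). For each $x$, its weight is within constant factors of (4.2).

**Remark 2.** Two familiar kinds of robust score are excluded. A score that is constant on a tail, such as Huber's Proposal 2 extended by (3.1), is not of the form $BS_W$. A score that tends to zero in a tail violates (i). Each therefore has a spurious root under some identifying design.

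### 4.4 Estimation and robustness analysis

Suppose that $(x_i,\mathcal U_i,Y_i)$, $i=1,\dots,n$, are independent and identically distributed. Each record $A_i$ is replaced, independently with probability $\epsilon\le1/2$, by an arbitrary point or interval that may depend on $x_i$. Let
$$\mathcal K=\{\Psi:\ |\Psi|\le R,\ \Psi_d\ge1/R\}.$$
With $S$ as in Theorem 1, the estimator is computed as follows.

1. Choose any $\Psi^{[0]}\in\mathcal K$.
2. For $i=1,\dots,n$, let $\Psi^{[i]}$ be the Euclidean projection onto $\mathcal K$ of
$$\Psi^{[i-1]}+\frac{4}{\gamma(i+1)}\,S(\Psi^{[i-1]};x_i,A_i).$$

This takes $O(nP)$ arithmetic operations and $O(n)$ evaluations of $F$, $f$ and $f'$. It does not use $\epsilon$.

**Theorem 3.** *Assume Conditions A and C. There are positive constants $\gamma$ and $C$, depending only on $f,K,L,R$, such that for every $\Psi_0\in\mathcal K$,*
$$E|\Psi^{[n]}-\Psi_0|^2\le C\left(\frac Pn+\epsilon^2\right).$$

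Condition C bounds the fourth moments of the covariates and asks that the cut points carry information in every direction. It allows samples in which no loss is observed exactly.

For $n\ge P$, neither term can be improved, even with uncensored normal data. The first is the parametric rate. The second follows by applying the two-point argument of Chen et al. (2018) to the intercept. The logarithmic gain found by Diakonikolas et al. (2026) concerns Gaussian covariates without an intercept.

## 5 Extending weighted scores to truncated data and the GLM

Now let a loss be reported only if it falls in an observed interval $\mathcal T$. Designs also specify $\mathcal T$, and estimating functions may depend on it. Global identification is then out of reach.

**Theorem 4.** *In the setting of Theorem 2, allow designs to include left truncation. Then no estimating function, including the likelihood score, is globally identifying at any $\Psi$.*

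Regularity can still be achieved, well beyond location-scale models. Consider any regression model satisfying Condition B. Let $t=P_\Psi(Y\le y\mid x,Y\in\mathcal T)$, and let $v(t)$ be the gradient of this probability in $\Psi$ at fixed $y$. For an interval whose endpoints correspond to $t_1<t_2$, put
$$S_W=\frac{W(t_2)v(t_2)-W(t_1)v(t_1)}{t_2-t_1},\tag{5.1}$$
and use $(Wv)'(t)$ for an exact observation. In the model of Section 2 without truncation, $v=f(z)\xi$ and (5.1) is (4.1).

**Theorem 5.** *Let $W$ be positive, bounded and locally Lipschitz on $(0,1)$. It may depend on $(\Psi,x,\mathcal T)$. Suppose that, with $\lambda=\log\{t/(1-t)\}$,*
$$\left|\frac{d\log W}{d\lambda}\right|<1\quad\text{almost everywhere}.\tag{5.2}$$
*Then, under every censoring and truncation design, $b^TJb>0$ whenever $b^T\mathcal Ib>0$. In particular, $S_W$ is regular.*

*The weight $W=\min\{1,Kt(1-t)\}$ satisfies (5.2), and $J^{-1}\Lambda J^{-T}\to\mathcal I^{-1}$ as $K\to\infty$ whenever $\mathcal I$ is nonsingular. For the Gamma, normal and inverse Gaussian GLM, the resulting score is bounded. For fixed $(\Psi,x)$ and $\delta>0$, the bound is uniform over all records and all $\mathcal T$ of probability at least $\delta$.*

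Condition (5.2) says that the weight may not fall faster than the tail probability. By Theorem 2(iii), the constant 1 cannot be increased. The two results together give the following for the SWLE.

**Corollary 1.** *In the setting of Theorem 2 with normal errors, consider the SWLE (3.2) with $\tilde W=\exp\{-(y-x^T\tilde\beta)^2/(2\tilde\phi)\}$ and $0<\tilde\phi<\infty$.*

*(i) It is not globally identifying at any $\Psi$.*

*(ii) If $\tilde\phi<\sigma^2$, it is not regular at $\Psi$.*

*(iii) If $\tilde\phi\ge\sigma^2$ and $\tilde\beta=\beta$, it is regular at $\Psi$.*

**Remark 3.** The matrix $\Gamma$ in Theorem 5 of Fung (2022) is $-J^T$, up to reparametrization. By (ii), its invertibility does not follow from that of the Fisher information and must be assumed separately.

## 6 Concluding remarks

For log-concave regression under arbitrary censoring, robustness is compatible with a unique population root, nearly full efficiency and linear-time computation. Boundedness and uniqueness together force the weighted form (4.1) and fix the order of the weight. With truncation, uniqueness is lost for every estimating function, but regularity can be kept.

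The necessity results concern sums over records that ignore the rest of the censoring scheme. They do not cover pairwise methods or methods that use $\mathcal U$. For the Gamma and inverse Gaussian GLM with unknown dispersion, we prove regularity only. Theorem 3 assumes clean covariates, and its constant $\gamma$ comes from a compactness argument. An explicit value would help in choosing the step size.

## Appendix A Regularity conditions

**Condition A.** The density $f$ is positive and log-concave on $\mathbb R$, with a mode at $0$. With $\eta=-f'/f$, we have $\int(1+z^2)\eta^2f<\infty$.

The position of the mode is a normalization absorbed by the intercept. Define the nondecreasing functions
$$k(z)=2\int_0^{z_+}\{1+y\eta(y)\}\,dy,\qquad \kappa(z)=E[k(Z)\mid Z>z]\ge k(z).$$
Put $L_+=E\kappa(Z_+)/\bar F(0)$, and let $L_-$ be the same quantity for the error $-Z$. Then
$$L_0=\max\{1/f(0),\,L_+,\,L_-\}.\tag{A.1}$$
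This is finite, because $k(z)\le2z_+[1+\log\{f(0)/f(z)\}]$, the tails of $f$ are at most exponential, and $E\kappa(Z_+)\le\kappa(0)-E[k(Z)\log\bar F(Z)]$.

**Condition B.** Given $x$, the loss has a positive density on an open interval that does not depend on $\Psi$. Its score is square integrable, and probabilities of intervals may be differentiated in $\Psi$ under the integral sign. The model of Section 2 and the three GLMs in Theorem 5 satisfy this condition.

**Condition C.** For all unit vectors $b\in\mathbb R^P$, $E(b^Tx)^4\le R$. There is a possibly randomized choice of a cut point $V\in\mathcal U$ such that
$$E\big[\{b^T(x,V)\}^2\,1\{|V|\le R\}\big]\ge1/R$$
for all unit vectors $b\in\mathbb R^d$. The indicator is zero when $\mathcal U$ is empty.

## Appendix B Proofs

### B.1 Notation and a technical lemma

Fix $\Psi$, $x$ and the scheme, and use the probability $t\in[0,1]$ as the coordinate. Let $\mathcal C$ be the closed set consisting of $0$, $1$ and the images of the cut points. We call the components of its complement *gaps*.

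Let $\Pi g$ equal $g$ on $\mathcal C$, and the average of $g$ on each gap. This is a conditional expectation. For absolutely continuous $u,v$ vanishing at $0$ and $1$, put
$$\langle u,v\rangle=\int_0^1(\Pi u')\,v'\,dt=\int_0^1u'\,v_{\mathcal C}'\,dt,$$
where $v_{\mathcal C}$ interpolates $v$ linearly across the gaps. The score (5.1) is $\Pi(Wv)'$.

**Lemma 1.** *Let $W$ be as in Theorem 5. Let $v$ be a scalar function as above, with $v'\in L^2$. Then $\langle Wv,v\rangle\ge0$, with equality only if $v=0$ on $\mathcal C$.*

**Proof.** We use a ground state representation, a standard device for Hardy inequalities (Frank and Seiringer, 2008). Put
$$p=t(1-t),\qquad \tau=pW'/W,\qquad H=\frac{Wp'v^2}{2p}.$$
By (5.2), $|\tau|<1$ almost everywhere. Hardy's inequality gives $v/p\in L^2$, and Cauchy–Schwarz gives $v^2=o(p)$ at both ends. Hence $(Wv)'\in L^2$, and $H$ is absolutely continuous with $H(0)=H(1)=0$. We subtract $\int H'=0$ from $\langle Wv,v\rangle$ and consider the pieces separately.

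On $\mathcal C$, using $p'^2=1-4p$, the integrand is
$$(Wv)'v'-H'=W\left[\Big(v'+\frac{(\tau-p')v}{2p}\Big)^2+\frac{(1-\tau^2)v^2}{4p^2}\right].$$

An interior gap $(t_1,t_2)$ contributes
$$\frac1{t_2-t_1}\left[\frac{t_1+t_2-2t_1t_2}{2}\Big(\frac{W_1v_1^2}{p_1}+\frac{W_2v_2^2}{p_2}\Big)-(W_1+W_2)v_1v_2\right],$$
where subscripts denote values at the endpoints. This form is positive definite exactly when
$$\cosh\{\tfrac12\log(W_2/W_1)\}<\cosh\{\tfrac12(\lambda_2-\lambda_1)\},$$
which follows from (5.2). A gap $(0,t)$ or $(t,1)$ with $0<t<1$ contributes $Wv^2/(2p)$, evaluated at $t$.

All contributions are nonnegative. If they vanish, then $v=0$ at every endpoint of a gap and almost everywhere on $\mathcal C$. By continuity, $v=0$ on $\mathcal C$. ∎

### B.2 Proof of Theorem 5

The quantities $b^TJb$ and $b^T\mathcal Ib$ are the design averages of $\langle Wb^Tv,b^Tv\rangle$ and $\langle b^Tv,b^Tv\rangle$. The first assertion follows from Lemma 1.

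For $W=\min\{1,Kp\}$, the derivative in (5.2) is $0$ or $1-2t$. As $K\to\infty$, the function $\{(W-1)v\}'$ is eventually zero on each compact subset of $(0,1)$. It is dominated by $|v'|+|v|/p\in L^2$. Hence $S_W\to S_1$ in $L^2$, so $J\to\mathcal I$ and $\Lambda\to\mathcal I$.

For boundedness, $|(Wv)'|\le K(p|v'|+|v|)$. Let $F_\Psi$ and $s$ be the distribution function and score before truncation. Then
$$v'=s-E[s\mid Y\in\mathcal T],\qquad |v|\le2E|s|/\delta,\qquad p\le F_\Psi(1-F_\Psi)/\delta^2 .$$
In the three GLMs, $s$ is an affine function of $y$ and one of $\log y$, $y^2$, $1/y$. Each of these functions is integrable. Near each end of the support, its absolute value is bounded or increases towards that end. Markov's inequality therefore bounds $F_\Psi(1-F_\Psi)|s|$. Averaging over gaps preserves the bound. ∎

### B.3 Proof of Theorem 1

Put $h=f/\bar F$, $\rho=f/F$, $\omega=L+|z|$ and
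$$w=W_Kf=\min\{f,\,KF\bar F/\omega\}.$$
Log-concavity makes $\eta$ and $h$ nondecreasing and $\rho$ nonincreasing. Since $h'=h(h-\eta)$ and $\rho'=-\rho(\rho+\eta)$, we have $-\rho\le\eta\le h$. For $z>0$, $f(0)-f(z)=\int_0^z\eta f\le\eta(z)$. This and its mirror image give
$$\rho+\eta\ge f(0)\ \ (z>0),\qquad h-\eta\ge f(0)\ \ (z<0),\qquad \frac{f}{F\bar F}=h+\rho\ge f(0)>\frac1L.\tag{B.1}$$

**Part (ii).** Since $\xi=(x,x^T\beta)+z(0,\sigma)$, the coefficients $\alpha_0$ and $\alpha_1$ are averages of $w'/f$ and $(zw)'/f$. Where $w=KF\bar F/\omega$, (B.1) bounds these by $2K/L$ and $2K$. Where $w=f$, we have $|\eta|\le h+\rho\le K/\omega$, which bounds them by $K/L$ and $1+K$. Both $w$ and $zw$ vanish at infinity, so $S$ has mean zero under every scheme.

**Part (iii).** We have $\lambda'=h+\rho$. Where $W_K<1$,
$$(\log W_K)'=\rho-h+\eta-\operatorname{sign}(z)/\omega .$$
Thus (5.2) reads $-2\rho<\eta-\operatorname{sign}(z)/\omega<2h$, which follows from (B.1). Theorem 5 gives regularity. The limit as $K\to\infty$ is obtained as in Section B.2.

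**Part (i).** At the given $x$, write
$$z_0=\Psi_0^T\xi=az+m,\quad a>0,\qquad \ell(z)=z_0-z.$$
Under $\Psi_0$, the residual $z$ has distribution function $G(z)=F(z_0)$. Its likelihood ratio with respect to $F$ is $r(z)=af(z_0)/f(z)$. The left side of (4.3) equals
$$D=\langle w\ell,\,G-F\rangle .$$
If $\ell$ vanishes at every cut point, then $D=0$ and the two laws of $A$ agree. We show that $D>0$ otherwise.

Suppose first that $a=1$ and $m\ne0$. Then $r$ is monotone, so $v=m(G-F)$ is concave in $t$ and positive on $(0,1)$. Its interpolant is also concave. Integration by parts gives $D=\int w\,d(-v_{\mathcal C}')$, which is positive if there is a cut point.

Now let $a\neq1$, and let $\zeta$ be the zero of $\ell$. Split the integral $D=\int (w\ell)'(G-F)_{\mathcal C}'\,dt$ at $t=F(\zeta)$ into $D^-$ and $D^+$. The reflection $z\mapsto-z$ exchanges the two parts and preserves (4.2) and $L_0$. It therefore suffices to show that $D^-\ge0$, strictly if some cut point lies below $\zeta$.

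Put $s=\operatorname{sign}(1-a)$, $\delta=|1-a|$ and $v=s(G-F)$. Then $s\ell=\delta(\zeta-z)$, and $v$ is positive below $\zeta$ and negative above it. Define
$$I=v-t\frac{dv}{dt}=s(G-Fr).$$
Let $I_{\mathcal C}$ equal $I$ on $\mathcal C$, and $v_{\mathcal C}-t\,dv_{\mathcal C}/dt$ on the gaps. We regard both as functions of $z$.

**Lemma 2.** *On $(-\infty,\zeta)$, the function $I_{\mathcal C}$ is bounded and nonnegative. It is positive between any cut point and $\zeta$. If $\zeta>0$, then*
$$I_{\mathcal C}(z)\ge\Big(1-\frac{\kappa(z)}\zeta\Big)\sup_{z'\le z}I_{\mathcal C}(z'),\qquad z<\zeta.\tag{B.2}$$

**Proof.** We first treat $I$. For $z<\zeta$,
$$I=s\,Fr\left\{\frac{\rho(z)}{a\rho(z_0)}-1\right\}>0,$$
because $\rho$ is nonincreasing. Let $\eta_*=\eta(\min\{z,z_0\})$. Since $\eta$ is nondecreasing, almost everywhere
$$\frac{dI}{dz}=s\,Fr\{a\eta(z_0)-\eta(z)\}\ge-\delta\,Fr\,\eta_* .$$
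So $dI/dz\ge0$ where $\eta_*\le0$, and in particular for $z<0$. It follows that $I$ is bounded on $(-\infty,\zeta)$.

Suppose that $\eta_*>0$. Between $z$ and $z_0$ we have $-(\log\rho)'\ge\eta_*$. If $a<1$, this gives $I\ge Fr\,|\ell|\eta_*$. If $a>1$, it gives
$$I\ge Fr\,(1-e^{-|\ell|\eta_*})\ge Fr\,\frac{|\ell|\eta_*}{1+|\ell|\eta_*}.$$
In the second case $0\le z_0<z$, so $|\ell|\eta_*\le z\eta(z)$. Since $|\ell|=\delta(\zeta-z)$, in all cases
$$\frac{d\log I}{dz}\ge-\frac{1+z\eta(z)}{\zeta-z}\,1\{z>0\}.$$
Let $\zeta>0$. Integration gives, for $z'\le z\le\zeta/2$,
$$I(z)\ge\{1-k(z)/\zeta\}\,I(z').\tag{B.3}$$
For $\zeta/2<z<\zeta$, (B.3) holds trivially because $k(z)>\zeta$.

We now pass to $I_{\mathcal C}$. It is zero on a gap starting at $0$. For $0<t_1<t_2\le1$,
$$\int_{t_1}^{t_2}I\,\frac{dt}{t^2}=\frac{v(t_1)}{t_1}-\frac{v(t_2)}{t_2}.\tag{B.4}$$
Hence, on any other gap, $I_{\mathcal C}$ is the mean of $I$ with respect to $dt/t^2$. The function $v/t$ decreases strictly to zero at $F(\zeta)$ and is nonpositive afterwards. So (B.4) is positive if $t_1<F(\zeta)$, and nonnegative if $t_1=F(\zeta)$. This proves the first two assertions.

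It remains to prove (B.2). On a gap starting at $0$ both sides vanish. At a point of $\mathcal C$, it follows from (B.3), since earlier values of $I_{\mathcal C}$ are zero or averages of earlier values of $I$.

Otherwise, let $z$ lie in a gap with endpoints $-\infty<z_1<z_2\le\infty$, and put $M_1=\sup_{z'\le z_1}I(z')$. By (B.3), $I\ge(1-k/\zeta)M_1$ on the part of the gap below $\zeta$. On the part above $\zeta$, the integral of $I$ against $dt/t^2$ is nonnegative, while $1-k/\zeta<0$. Hence
$$I_{\mathcal C}(z)\ge(1-\bar k/\zeta)M_1,$$
where $\bar k$ is the mean of $k$ over the gap with respect to $dt/t^2$.

On $(z_1,\infty)$, this measure has the nonincreasing density $1\{z<z_2\}/F^2$ with respect to $dF$. Since $k$ is nondecreasing, $\bar k\le\kappa(z_1)\le\kappa(z)$. Finally, the supremum in (B.2) is at most $\max\{M_1,I_{\mathcal C}(z)\}$, and (B.2) follows. ∎

We return to $D^-$. For $z<\zeta$, put
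$$q=\min\{q_0,q_1\},\qquad q_0=\frac{(\zeta-z)\bar F}{\omega},\qquad q_1=\frac{(\zeta-z)\rho}{K},$$
so that $s\,w\ell=\delta K\,tq$. In the coordinate $t$,
$$(tq)'v_{\mathcal C}'=(qv_{\mathcal C})'-q'I_{\mathcal C}.$$
The function $q$ is bounded and vanishes at $\zeta$. Writing $q'$ from now on for the derivative in $z$, we obtain
$$D^-=\delta K\int_{-\infty}^\zeta I_{\mathcal C}\,(-q')\,dz.\tag{B.5}$$

The function $q_1$ has negative derivative. The derivative of $(\zeta-z)/\omega$ is $(\zeta-L)/\omega^2$ for $z<0$, and $-(\zeta+L)/\omega^2$ for $z>0$. If $\zeta\le L$, then $q'<0$ almost everywhere, and the claim follows from Lemma 2.

Suppose that $\zeta>L$. For $z<0$, the function $j(z)=(\zeta-z)/\omega$ increases from $1$ to $\zeta/L$, and
$$\bar F(0)\le q_0\le j,\qquad (q')_+\le j'.$$
Let $z_*=\sup\{z<0:q_1(z)\ge\bar F(0)\}$. This is finite because $q_1\to\infty$ as $z\to-\infty$. Then $q\ge\bar F(0)$ on $(-\infty,z_*)$, and $q'<0$ almost everywhere on $(z_*,\zeta)$.

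For $c<0$,
$$\int_c^0\kappa\,(-q')_+\le\kappa(0)\int_c^0(j'-q')\le\kappa(0)\{\zeta/L-q(0)\}.$$
On $(0,\zeta)$ we have $q\le\zeta\bar F/L$, so integration by parts gives
$$\int_0^\zeta\kappa\,(-q')\le\kappa(0)q(0)+\frac\zeta L\int_0^\infty\bar F\,d\kappa .$$
The two bounds add up to $(\zeta/L)E\kappa(Z_+)$.

Define $g=(1-\kappa/\zeta)_+(-q')_+-(q')_+$. For every $c\in[-\infty,z_*)$,
$$\int_c^\zeta g\ \ge\ q(c)-\frac{E\kappa(Z_+)}L\ \ge\ \bar F(0)\Big(1-\frac{L_+}L\Big)>0.\tag{B.6}$$
For $c\ge z_*$ the integral is nonnegative, because $g\ge0$ there.

Let $M(z)=\sup_{z'\le z}I_{\mathcal C}(z')$. By Lemma 2, $I_{\mathcal C}\,(-q')\ge Mg$. Since $M$ is nondecreasing, each nonempty set $\{M>y\}$ is an interval ending at $\zeta$. Therefore
$$\frac{D^-}{\delta K}\ge\int_0^\infty\left(\int_{\{M>y\}}g\,dz\right)dy\ge0 .$$

If some cut point lies below $z_*$, then $M$ is positive somewhere below $z_*$, and (B.6) makes this inequality strict. If none does, then $I_{\mathcal C}=0$ below $z_*$. In that case (B.5) is positive as soon as some cut point lies below $\zeta$.

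This proves (4.3) and its equality case. Averaging over the design gives global identification. ∎

### B.4 Proof of Theorem 2

Put $u(\xi)=F(z)S(\Psi;x,(-\infty,y))$. By (3.1), it suffices for the representation to show that $u(\xi)=w(\xi)B\xi$ with $w>0$. We then take $W=w/f$.

For $\Delta\ne0$ and a pair $(x,\mathcal U)$ with $\mathcal U$ finite, define its *drift* as $E_{\Psi+\Delta}S(\Psi;x,A)$ in the globally identifying case, and as $J\Delta$ in the regular case. In both cases, the drift of a single cut at $\xi$ is a positive multiple of $(\Delta^T\xi)u(\xi)$.

Call a design *full* if it includes single cuts at $d$ linearly independent points $\xi$. A full design is identifying and has nonsingular $\mathcal I$. By hypothesis, its average drift is never zero.

*Step 1: independent points have independent images.* Let $\xi_1,\dots,\xi_d$ be independent, and suppose that $\sum\alpha_iu(\xi_i)=0$ with $\alpha\neq0$. Choose a small $\Delta$ such that $(\Delta^T\xi_i)_i$ is a positive multiple of $\alpha$. Suitable positive design weights then make the average drift zero, a contradiction.

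*Step 2: dependent points have dependent images.* Fix $\Delta$. The convex cone generated by all drifts is not $\mathbb R^d$. Otherwise, finitely many pairs could be added to a full design to cancel its drift. Hence there is $b\neq0$ with
$$b^T(\text{drift})\ge0\quad\text{for every pair }(x,\mathcal U).\tag{B.7}$$
In particular, $(\Delta^T\xi)\,b^Tu(\xi)\ge0$. By continuity, $b^Tu(\xi)=0$ whenever $\Delta^T\xi=0$.

Suppose that some dependent points had independent images. By Step 1 the images span $\mathbb R^d$, so we could enlarge the set to $d$ dependent points with independent images. These points lie in some hyperplane $\Delta^\perp$. Their images then lie in $b^\perp$, a contradiction.

*Step 3: the map is projective.* This is the classical Möbius net argument. Extend the direction of $u$ to positive multiples of the points $\xi$, which form a convex cone. Take independent $\xi_1,\dots,\xi_d$. By Step 1, $u(\sum\xi_i)$ is parallel to $\sum\alpha_iu(\xi_i)$ with every $\alpha_i\ne0$. Define the invertible matrix $B$ by $B\xi_i=\alpha_iu(\xi_i)$.

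Call $\xi$ *matched* if $u(\xi)$ is parallel to $B\xi$. By Steps 1 and 2, a point is matched if it spans the intersection of two subspaces spanned by matched points. Call a basis $v_1,\dots,v_d$ in the cone *good* if its members and their sum $v$ are matched. For a good basis, the following points are matched in turn:
$$\begin{aligned}
v_1+v_2&\in\operatorname{span}(v_1,v_2)\cap\operatorname{span}(v,v_3,\dots,v_d),\\
v-v_1&\in\operatorname{span}(v,v_1)\cap\operatorname{span}(v_2,\dots,v_d),\\
v+v_2&\in\operatorname{span}(v,v_2)\cap\operatorname{span}(v_1+v_2,\,v-v_1).
\end{aligned}$$
Each intersection is a line, because $d\ge3$. Thus $v_1+v_2,v_2,\dots,v_d$ is good.

Consider $\sum n_iv_i$ with positive integer coefficients. If the coefficients are equal, it is matched. If, say, $n_1<n_2$, its coefficients in the new basis are $n_1,n_2-n_1,n_3,\dots$, which have a smaller sum. By induction every such point is matched.

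By continuity, the simplex spanned by the $\xi_i$ is matched. Simplices with overlapping interiors give proportional matrices, so one $B$ serves on the whole connected domain. Thus $u=wB\xi$ with $w$ continuous and nonzero. Changing the sign of $B$ if necessary, $w>0$.

*Step 4: the bounds.* Replace $S$ by $B^{-1}S$. Then (B.7) gives $(\Delta^T\xi)(b^T\xi)\ge0$ for all $\xi$. If $\Delta_d\neq0$, this forces $b$ to be a positive multiple of $\Delta$. Hence
$$\Delta^T(\text{drift})\ge0\quad\text{for every pair }(x,\mathcal U),\tag{B.8}$$
and this extends to $\Delta_d=0$ by continuity.

For (i), fix $x$ and two cuts $z_1<z_2$. Choose $\Psi_0$ with $\Psi_0^T\xi=\zeta+a(z-\zeta)$, and let $a\downarrow0$. The three cell probabilities tend to $F(\zeta)$, $0$ and $\bar F(\zeta)$. So (B.8) gives
$$F(\zeta)\,\frac{w(z_1)(\zeta-z_1)}{F(z_1)}\ \ge\ \bar F(\zeta)\,\frac{w(z_2)(\zeta-z_2)}{\bar F(z_2)}.$$
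Taking $(z_2,\zeta)=(0,1)$ gives $w\ge cF/(1+|z|)$ for $z<0$. Taking $(z_1,\zeta)=(0,-1)$ gives $w\ge c\bar F/(1+|z|)$ for $z>0$.

For (ii), $w|\xi|=|u|\le\sup|S|\cdot\min(F,\bar F)$, and $|\xi|$ is at least a constant multiple of $1+|z|$.

For (iii), take two cuts and put $t_j=F(z_j)$. The values $v_j=f(z_j)\Delta^T\xi_j$ are arbitrary, and (B.8) reads
$$\frac{W_1v_1^2}{t_1}+\frac{(W_2v_2-W_1v_1)(v_2-v_1)}{t_2-t_1}+\frac{W_2v_2^2}{1-t_2}\ge0 .$$
The discriminant gives $(W_1+W_2)^2\le4W_1W_2\,e^{\lambda_2-\lambda_1}$, which implies (iii). ∎

### B.5 Proof of Theorem 3

We use the notation of Section B.3 and put $N=|a-1|+|m|$.

**Lemma 3.** *For each $R'\ge1$ there is $\gamma'>0$ with the following property. Suppose that $1/R'\le a\le R'$ and $|m|\le R'$. Suppose also that some cut point has a residual $c$ with $|c|\le R'$ and $|\ell(c)|\ge N/R'$. Then $D\ge\gamma'N^2$.*

**Proof.** Otherwise there is a sequence of such configurations with $N_n>0$ and $D_n/N_n^2\to0$. Along a subsequence, $\mathcal C_n\to\mathcal C$ in the Hausdorff metric, $c_n\to c$, $N_n\to N$ and $\ell_n/N_n\to\bar\ell$. Then $F(c)\in\mathcal C$ and $\bar\ell(c)\neq0$. Put $\bar u=w\bar\ell$ and
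$$\bar v=\frac{F(z+N\bar\ell)-F(z)}N\ \text{ if }N>0,\qquad \bar v=f\bar\ell\ \text{ if }N=0 .$$

By the proof of Theorem 1(ii), the $t$-derivative of $w\ell_n/N_n$ converges in $L^\infty$ to $\bar u'$. The $t$-derivative of $(G_n-F)/N_n$ converges in $L^1$ to $\bar v'$. For $N>0$ this is Scheffé's lemma. For $N=0$ it is the $L^1$-differentiability of the location-scale family, which holds because $(1+|z|)f'$ is integrable.

Also, $\Pi_n\bar u'\to\Pi\bar u'$ boundedly and almost everywhere. Indeed, at a point in a gap of $\mathcal C$, the endpoints of its gap in $\mathcal C_n$ converge. At a point of $\mathcal C$ that is not an endpoint of a gap, its cell in $\mathcal C_n$ shrinks to that point, and $\bar u$ is differentiable almost everywhere.

Hence $D_n/N_n^2\to\langle\bar u,\bar v\rangle$. The limit is positive, by Theorem 1(i) if $N>0$ and by Lemma 1 if $N=0$. This is a contradiction. ∎

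Below, $C$ denotes constants depending only on $f,K,L,R$. Let $\Psi,\Psi_0\in\mathcal K$ and $\Delta=\Psi_0-\Psi$, and let the subscript $x$ denote the first $P$ coordinates. Then $R^{-2}\le a\le R^2$ and
$$a-1=\Delta_d/\Psi_d,\qquad m=\Delta_x^Tx-(a-1)\Psi_x^Tx .$$
Thus $EN^2\le C|\Delta|^2$.

Put $c=\Psi^T(x,V)$ and $Q=\ell(c)^2\,1\{|V|\le R\}$. Since $\ell(c)=\Delta^T(x,V)$, Condition C gives $EQ\ge|\Delta|^2/R$ and $EQ^2\le C|\Delta|^4$.

By the Markov and Cauchy–Schwarz inequalities, the event $|m|+|c|>R'$ contributes at most $C|\Delta|^2/R'$ to $EQ$. The event $|\ell(c)|<N/R'$ contributes at most $C|\Delta|^2/R'^2$. Choose $R'\ge R^2$ so that these add up to at most $|\Delta|^2/(2R)$.

Outside these events, Lemma 3 gives $D\ge\gamma'Q/R'^2$. Everywhere, $D\ge0$. Therefore
$$ED\ge\gamma|\Delta|^2,\qquad \gamma=\frac{\gamma'}{2RR'^2}.$$

The rest is the standard analysis of stochastic approximation (Nemirovski et al., 2009). By Theorem 1(ii), $E\sup_A|\Delta^TS|\le C|\Delta|$ and $E\sup_A|S|^2\le CP$. Under contamination,
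$$E[\Delta^TS]\ge\frac\gamma2|\Delta|^2-C\epsilon|\Delta|\ge\frac\gamma4|\Delta|^2-C\epsilon^2 .$$
Projection onto $\mathcal K$ does not increase the distance to $\Psi_0$. So $e_i=E|\Psi^{[i]}-\Psi_0|^2$ satisfies
$$e_i\le\frac{i-1}{i+1}\,e_{i-1}+\frac{C\epsilon^2}{i+1}+\frac{CP}{(i+1)^2}.$$
Multiplying by $i(i+1)$ and summing over $i\le n$ gives the result. ∎

### B.6 Proof of Theorem 4

Suppose that $S$ is globally identifying at $\Psi$. The separation (B.7) holds with truncated schemes included, and the untruncated schemes still force $b$ to be a positive multiple of $\Delta$. After normalizing $S$, (B.8) therefore holds for truncated schemes too.

Fix $x$, truncate to $(y_1,\infty)$, and make one cut at $y_2>y_1$. The drift is $\{\pi(\Psi_0)-\pi(\Psi)\}U$, where
$$\pi(\Psi_0)=\bar F(\Psi_0^T\xi_2)/\bar F(\Psi_0^T\xi_1)$$
and $U$ is the difference between the two possible values of $S$.

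We claim that $U\neq0$. Add untruncated single cuts at $y_1$ for $P$ independent covariate vectors, one of which is $x$. The combined design is identifying. If $U$ were zero, its drift would vanish for any small $\Delta\neq0$ orthogonal to these $P$ points.

By (B.8) and continuity, $\pi$ is constant on $\{\Psi_0\in\Omega:\Delta^TU=0\}$. Consider the linear map $\Psi_0\mapsto(z_1,z_2)=(\Psi_0^T\xi_1,\Psi_0^T\xi_2)$, under which $\Omega$ is the preimage of $\{z_1<z_2\}$. The image of the hyperplane contains a line through the image of $\Psi$. On the part of this line where $z_1<z_2$, the ratio $\bar F(z_2)/\bar F(z_1)$ equals the constant $\pi(\Psi)<1$.

So $z_1$ and $z_2$ decrease together along the line. Following it downwards, we either reach $z_1=z_2$ or send both to $-\infty$. In both cases the ratio tends to $1$, a contradiction. ∎

### B.7 Proof of Corollary 1

Put $\alpha=\tilde\phi/(\tilde\phi+\sigma^2)$. The reweighted law is the normal linear model with $\beta^*=\alpha\beta+(1-\alpha)\tilde\beta$ and $\sigma^{*2}=\alpha\sigma^2$. The matrix $B=(\partial\Psi^*/\partial\Psi)^T$ is invertible, and
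$$E_\Psi[\tilde W\mid x]\;\partial_\Psi P^*_\Psi(Y<y)=\frac{\sigma^*}{\sigma}\,\tilde W f(z)\,B\xi .$$
Up to an invertible matrix, (3.2) is therefore the weighted score with $W=\tilde W$. The weight in such a representation is unique up to a constant factor.

As $z\to\infty$, we have $\log\tilde W\sim-\sigma^2z^2/(2\tilde\phi)$ and $\lambda\sim z^2/2$. Theorem 2(i) would require $\tilde W\ge c/z^2$ for large $z$, which proves (i). Theorem 2(iii) would require $\sigma^2\le\tilde\phi$, which proves (ii).

If $\tilde\beta=\beta$ and $\tilde\phi\ge\sigma^2$, then
$$|(\log\tilde W)'|\le|z|<h+\rho=\lambda'.$$
So (5.2) holds, and Theorem 5 gives (iii). ∎
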